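\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hg}{\mathcal{H}^{\gamma}}
\newcommand{\nup}{\overline{n}_{\Lambda}}
\newcommand{\nlo}{\underline{n}_{\Lambda}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Regret Analysis for Optimization with Dueling-Choice Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In optimization with dueling-choice bandits, a learner maximizes a black-box function using expensive direct queries and cheap, possibly biased comparisons. Xu, Joshi, Singh and Dubrawski bound the simple regret of their algorithm COMP-GP-UCB by the information gain of a region singled out by the comparisons. We give a short, self-contained proof of this theorem. It consists of one Gram--Schmidt computation and a pigeonhole argument on a fixed initial block of rounds. The proof has explicit constants. For the squared exponential kernel it lowers the start-up time from $\tilde O(\gamma^{-d-2})$ to $\tilde O(\gamma^{-2})$, where $\gamma$ is the comparison threshold. One further lemma covers Mat\'ern kernels of every smoothness on convex domains, including cases where the original argument is incomplete.
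\end{abstract}

\section{Introduction}

Zeroth order optimization seeks the maximum of an unknown function $f$ from noisy evaluations. When an evaluation is a costly experiment, it can be much cheaper to ask an expert which of two candidates is better. \citet{xu} call the setting with both kinds of feedback \emph{dueling-choice bandits}. Their algorithm COMP-GP-UCB uses comparisons to confine direct queries to a region $\Hg$ of the domain. Their main result (Theorem 3 of the arXiv version, whose numbering we use) says that, after a start-up budget, it has the guarantee of GP-UCB run on $\Hg$ alone.

The hardest step of their proof is to show that comparisons leave enough budget for direct queries. They cover the domain by small balls, bound the posterior variance in each ball by a kernel-specific estimate, and count comparisons ball by ball. We observe that the inequality which bounds the regret already does this job. It says that among many queries of one type, some query has a narrow confidence interval. With one exception, the algorithm compares only where the interval is wide, so there cannot be many comparisons.

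\textbf{Related Work.} The analysis of \citet{xu} adapts the multi-fidelity analysis of \citet{kandasamy}, and we know of no other proof of their theorem. We keep their two observations about the algorithm's filter: it retains the maximizer of $f$, and it admits direct queries only in $\Hg$.

Our tools are also known. The bound on the sum of posterior variances is due to \citet{srinivas}. The confidence bound goes back to \citet{abbasi} and \citet{chowdhury}, and appears with our radius in \citet{flynn}. We reprove both together, using a likelihood-ratio supermartingale as in \citet{neiswanger} and the classical innovations identity for ridge regression \citep[see][]{zhdanov}. Counting rounds with wide intervals is a familiar device \citep[Proposition 3]{russo}. Closest to our use of it, \citet{cobol} bound the number of threshold-triggered expert queries of a different algorithm, in terms of information gain and the metric entropy of the function class. \citet{lu} apply information-gain bounds to subsets of rounds in an autoregressive two-fidelity model.

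\textbf{Our Contributions.} The algorithm and its parameters are unchanged.
\begin{itemize}
\item We prove both regret bounds from a single lemma, for any bounded kernel and any domain, with an explicit start-up condition (Theorem~\ref{thm:explicit}).
\item We deduce the theorem of \citet{xu} in its original form (Theorem~\ref{thm:main}). This includes the linear, squared exponential (SE) and Mat\'ern kernels on compact convex domains that they consider. An example shows that some condition on the kernel is necessary.
\end{itemize}

\section{Background and Problem Setup}

The target is $f:\X\to\mathbb{R}$, where $\X\subseteq[0,r]^d$. In round $t$ the learner chooses a point $x_t$ and a query type. A direct query returns $y_t=f(x_t)+\varepsilon_t$, where $\varepsilon_t\in[-\eta,\eta]$ has conditional mean zero. We write $g^*=\max_x g(x)$ and, like \citet{xu}, take all maxima of functions on $\X$ to be attained.

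\textbf{Comparisons.} A comparison duels $x_t$ against a fresh random point $X\in\X$. It returns $y_t=1$ for a win and $y_t=0$ for a loss. Thus $y_t=f_r(x_t)+\varepsilon_t$ with centered noise, where $f_r(x)=\Pr[x\succ X]$ is the \emph{Borda function}. It is tied to $f$ through a comparison utility $f_c$.

\begin{assumption}\label{a1}
$|(f_c^*-f_c(x))-(f^*-f(x))|\le\zeta$ for all $x\in\X$.
\end{assumption}
\begin{assumption}\label{a2}
$L_1^{-1}(f_c^*-f_c(x))\le f_r^*-f_r(x)\le L_2(f_c^*-f_c(x))$ for all $x\in\X$.
\end{assumption}

We need only two immediate consequences. For every $x\in\X$ and every maximizer $x^*$ of $f$,
\begin{equation}\label{transfer}
f^*-f(x)\le\zeta+L_1(f_r^*-f_r(x)),\qquad f_r(x^*)\ge f_r^*-L_2\zeta .
\end{equation}

\textbf{Smoothness and Noise.} Let $\kappa$ be a kernel with $\kappa(x,x)\le\kappa_0$, and let $\mathcal H_\kappa$ be its reproducing kernel Hilbert space. The original proof applies the same confidence bound (its Lemma 5) to $f$ and $f_r$, with the same $B$ and $\eta$. We make explicit what this requires. First, $\|f\|_\kappa\le B$ and $\|f_r\|_\kappa\le B$. Second, for both query types,
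\begin{equation}\label{subg}
\E[e^{\lambda\varepsilon_t}\mid \text{past rounds},\,x_t,\,\text{query type}]\le e^{\lambda^2\eta^2/2}\qquad(\lambda\in\mathbb R).
\end{equation}
By Hoeffding's lemma, (\ref{subg}) holds for direct queries, and it holds for comparisons when $\eta\ge1/2$. Since $\eta$ is only an upper bound on the noise, this can always be arranged.\footnote{For tiny $\eta$ the algorithm need not even be defined. Take a one-point domain with $\kappa\equiv1$, $0<\gamma<1$ and $L_2\zeta<1/2$. In the notation of Section~\ref{sec:alg}, a win followed by a loss gives $\hat f_r\to1$ and $U^r_3\to1/2$ as $\eta\to0$, so the feasible set is empty.}

\textbf{Budgets and Regrets.} A direct query costs $\lambda_l$ and a comparison costs $\lambda_c<\lambda_l$. For a budget $\Lambda$, put $\nlo=\lfloor\Lambda/\lambda_l\rfloor$ and $\nup=\lceil\Lambda/\lambda_c\rceil$. The algorithm does not use $\Lambda$, so we let it run forever. The simple regret $S(\Lambda)$ is the least value of $f^*-f(x)$ over the points queried or compared while the total cost is at most $\Lambda$.

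\section{Algorithm and Analysis}

We recall the Gaussian process notation and the algorithm, state the results, and then compare the two proofs.

\subsection{The Gaussian Process Posterior}

Fix a query type, and let $Q_t$ be the set of rounds $s\le t$ of that type. Let $K_t=[\kappa(x_s,x_{s'})]$, $k_t(x)=[\kappa(x,x_s)]$ and $Y_t=[y_s]$, all indexed by $Q_t$. The posterior mean and variance are
\[
\mu_t(x)=k_t(x)^\top(K_t+\eta^2\Id)^{-1}Y_t,\qquad
\sigma_t^2(x)=\kappa(x,x)-k_t(x)^\top(K_t+\eta^2\Id)^{-1}k_t(x).
\]
Superscripts $r$ and $l$ refer to comparisons and direct queries respectively.

\textbf{The Maximum Information Gain.} Put $I_t=\frac12\log\det(\Id+\eta^{-2}K_t)$. Let $\Phi_n(A)$ be the supremum of this expression over lists of $n$ points of $A$, with repetitions allowed. It is nondecreasing in $n$, as (\ref{chain}) below shows. Hence $I_t\le\Phi_t(A)$ whenever all queries of the given type lie in $A$. For a confidence level $\delta\in(0,1)$, define
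\[
b_n(A)=2B+\sqrt{2\bigl(\Phi_n(A)+1+\log(1/\delta)\bigr)},\qquad
R_n(A)=b_n(A)\sqrt{\frac{6(\eta^2+\kappa_0)\,\Phi_n(A)}{n}} .
\]

\subsection{Optimization with Known $\zeta$}\label{sec:alg}

Given a threshold $\gamma\ge0$, let $\Hg=\{x\in\X:f_r(x)\ge f_r^*-L_2\zeta-4\gamma\}$. The multipliers of \citet{xu} are $\beta^{(r)}_t=b_{t-1}(\X)$ and $\beta_t=b_{t-1}(\Hg)$. They give the widths and upper confidence bounds
\[
w^r_t=\beta_t^{(r)}\sigma^r_{t-1},\qquad U^r_t=\mu^r_{t-1}+w^r_t,\qquad
w^l_t=\beta_t\sigma^l_{t-1},\qquad U^l_t=\mu^l_{t-1}+w^l_t .
\]
COMP-GP-UCB has two phases.
\begin{description}
\item[Phase 1.] Make a comparison at a maximizer $x_t$ of $U^r_t$. End the phase after the first round $\tau$ with $w^r_\tau(x_\tau)\le\gamma$, and set $\hat f_r=U^r_\tau(x_\tau)-2w^r_\tau(x_\tau)$. If there is no such round, $\tau=\infty$.
\item[Phase 2.] Let $x_t$ maximize $U^l_t$ over the feasible set $F_t=\{x:U^r_t(x)\ge\hat f_r-L_2\zeta\}$. Make a comparison at $x_t$ if $w^r_t(x_t)\ge\gamma$, and a direct query otherwise.
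\end{description}
Any rule may be used when $F_t$ is empty, which does not happen on the event we analyze.

\subsection{Theoretical Analysis}

We first give the bounds with explicit constants. Complete proofs are in the appendix.

\begin{theorem}\label{thm:explicit}
Under Assumptions \ref{a1} and \ref{a2}, with probability at least $1-\delta$, for every $\Lambda\ge\lambda_c$:
\begin{enumerate}
\item[(a)] $S(\Lambda)\le\zeta+2L_1\max\{\gamma,R_{\nup}(\X)\}$;
\item[(b)] $S(\Lambda)\le2R_{\nlo}(\Hg)$, provided that $\nlo\ge3$ and $R_{\nlo}(\X)<\gamma$.
\end{enumerate}
\end{theorem}

\textbf{Remark.} With $\zeta=\gamma=0$, part (a) gives the rate of \citet[Theorem 2]{xu} for unbiased comparisons.

Their main theorem, for misspecified comparisons, reads as follows. As in the original, we regard $\eta,r,L_1$ and the costs as fixed.

\begin{theorem}[\citealp{xu}, Theorem 3]\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold and let $\gamma>0$. Suppose that
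\begin{enumerate}
\item[(i)] $\Phi_n(\X)=o(\sqrt n)$; or
\item[(ii)] $\X$ is compact and convex, and $\kappa$ is linear or is a continuous stationary kernel on $\mathbb R^d$.
\end{enumerate}
Then there are constants $\Lambda_0,C$ such that, with probability at least $1-\delta$, every $\Lambda\ge\Lambda_0$ satisfies $S(\Lambda)\le\min\{S_1,S_2\}$, where
\begin{align*}
S_1&=2L_1\gamma+\zeta+C\Bigl(B+\sqrt{\Phi_{\nup}(\X)+\log(1/\delta)}\Bigr)\sqrt{\Phi_{\nup}(\X)/\nup},\\
S_2&=C\Bigl(B+\sqrt{\Phi_{\nlo}(\Hg)+\log(1/\delta)}\Bigr)\sqrt{\Phi_{\nlo}(\Hg)/\nlo}.
\end{align*}
Under (i), $C$ depends only on $B,\kappa_0$, and $\Lambda_0$ only on $\gamma,B,\delta,\kappa,\X$. Under (ii), $\Lambda_0=3\lambda_l$ and $C$ depends only on $\gamma,B,d,\kappa$.
\end{theorem}

\textbf{Remarks.} 1. Condition (ii) includes the SE kernel and every Mat\'ern kernel. Condition (i) holds on every domain for the linear and SE kernels, where $\Phi_n([0,r]^d)$ is $O(d\log n)$ and $O((\log n)^{d+1})$ respectively \citep[Theorem 5]{srinivas}. For a Mat\'ern kernel on a non-convex domain, we claim Theorem~\ref{thm:main} only under (i).

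2. The original statement lists no condition on $\kappa$, although its proof restricts to the three families above. Some condition is necessary. Take $\X=[0,1]$, $\kappa(x,x')=1+\mathbf 1\{x=x'\}$, $f=f_c=\mathbf 1_{\{a\}}$, and $\Pr[x\succ x']=(1+f(x)-f(x'))/2$ with uniform opponents. Then $f_r=(1+f)/2$, and the assumptions hold with $B=1$, $L_1=2$ and $L_2=1/2$. For $\zeta=\gamma=1/10$ we get $\Hg=\{a\}$, so $S_2\to0$. Until the algorithm touches $a$, it sees the feedback of the zero function, and its parameters do not depend on $a$. A run with that feedback touches only countably many points. By Fubini's theorem, for almost every $a$ we almost surely have $S(\Lambda)=1$ for all $\Lambda$.

\begin{proof}[Proof Sketch]
If a third of the first $n$ rounds have the same type, one of them has width at most $R_n$. Applied to Phase 1, this gives part (a) of Theorem~\ref{thm:explicit}. For part (b), take the first $n=\nlo$ rounds, which are always affordable. Every comparison outside round $\tau$ has width at least $\gamma>R_n(\X)$, so there are fewer than $n/3$ of these. Hence at least $n/3$ rounds are direct queries. They lie in $\Hg$, so one of them has regret at most $2R_n(\Hg)$.
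\end{proof}

\subsection{Comparison with the Original Proof}

The original proof imports three results: a confidence bound, a bound on the sum of variances, and a local variance estimate for SE and Mat\'ern kernels. We obtain the first two from one computation and do not need the third. The ball-by-ball count disappears, and so does the random total number of queries. Since part (b) never looks past round $\nlo$, its constant does not involve the cost ratio.

The original count allows $C_\kappa(\beta^{(r)}_n/\gamma)^{p+2}$ comparisons in $n$ rounds, with $p=d$ for the SE kernel and $p=2d$ for Mat\'ern kernels. For the SE kernel this falls below $n/2$ after $\tilde O(\gamma^{-d-2})$ rounds, whereas $R_n(\X)<\gamma$ after $\tilde O(\gamma^{-2})$ rounds. Here $\tilde O$ hides logarithms, with the other parameters fixed.

For Mat\'ern kernels, that count gives a start-up budget for every $\gamma$ only if $\Phi_n(\X)=o(n^{1/(d+1)})$. This does not follow from the sublinear growth of $\beta_n^{(r)}$ invoked there, and it implies (i). So case (i), which is immediate from Theorem~\ref{thm:explicit}, already covers the kernels for which the original argument is complete. Case (ii) needs one more lemma. It supplies the remaining Mat\'ern kernels and makes $\Lambda_0$ independent of $\delta$.

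\section{Conclusion}

One inequality bounds the regret of comparisons, the number of comparisons, and the regret of direct queries in COMP-GP-UCB. The resulting start-up condition $R_n(\X)<\gamma$ has a simple meaning: the guarantee for $\Hg$ applies as soon as the usual GP-UCB rate for the whole domain falls below the comparison threshold.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:explicit}}

We use one lemma, proved in Section~\ref{sec:gp}.

\begin{lemma}\label{lem:gp}
Fix a query type, and let $g\in\{f,f_r\}$ be the function it observes.
\begin{enumerate}
\item[(a)] For every $t$, $\ \sum_{s\in Q_t}\sigma_{s-1}^2(x_s)\le2(\eta^2+\kappa_0)I_t$.
\item[(b)] With probability at least $1-\delta/2$, for all $t\ge0$ and $x\in\X$,
\[|g(x)-\mu_t(x)|\le\sigma_t(x)\sqrt{B^2+2I_t+2\log(2/\delta)}.\]
\end{enumerate}
\end{lemma}

We work on the event that (b) holds for both types, which has probability at least $1-\delta$. If all queries of a type lie in $A$, then the square root in (b) is at most $b_t(A)$.

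\textbf{The confidence bands.} Taking $A=\X$ gives $U^r_t-2w^r_t\le f_r\le U^r_t$ for all $t$. In Phase 1, $x_t$ maximizes $U^r_t$, so
\begin{equation}\label{phase1}
f_r(x_t)\ge U^r_t(x_t)-2w^r_t(x_t)\ge f_r^*-2w^r_t(x_t).
\end{equation}
If $\tau<\infty$, the case $t=\tau$ gives $f_r^*-2\gamma\le\hat f_r\le f_r^*$. Every direct query has $x_t\in F_t$ and $w^r_t(x_t)<\gamma$, so
\[
f_r(x_t)\ge U^r_t(x_t)-2\gamma\ge\hat f_r-L_2\zeta-2\gamma\ge f_r^*-L_2\zeta-4\gamma .
\]
Thus all direct queries lie in $\Hg$, and taking $A=\Hg$ gives $U^l_t-2w^l_t\le f\le U^l_t$. Moreover $x^*\in F_t$, because $U^r_t(x^*)\ge f_r(x^*)\ge\hat f_r-L_2\zeta$ by (\ref{transfer}). So in Phase 2,
\begin{equation}\label{phase2}
f^*\le U^l_t(x^*)\le U^l_t(x_t)\le f(x_t)+2w^l_t(x_t).
\end{equation}

\textbf{The pigeonhole step.} Let $T\subseteq\{1,\dots,n\}$ consist of at least $n/3$ rounds of one type $q\in\{r,l\}$. Put $A=\X$ if $q=r$, and $A=\Hg$ if $q=l$. By Lemma~\ref{lem:gp}(a), some $t\in T$ has $\sigma^q_{t-1}(x_t)^2\le6(\eta^2+\kappa_0)\Phi_n(A)/n$. Since $b_{t-1}(A)\le b_n(A)$,
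\begin{equation}\label{pigeon}
\min_{t\in T}w^q_t(x_t)\le R_n(A).
\end{equation}

\textbf{Part (a).} Let $m=\lfloor\Lambda/\lambda_c\rfloor$, so that $\nup/2\le m\le\nup$. If $\tau\le m$, then round $\tau$ is within budget and has width at most $\gamma$. Otherwise rounds $1,\dots,m$ all belong to Phase 1 and are within budget. By (\ref{pigeon}), one of them has width at most $R_{\nup}(\X)$. In either case, apply (\ref{phase1}) and (\ref{transfer}) to that round.

\textbf{Part (b).} The first $n=\nlo$ rounds are within budget, whatever their types. Every comparison outside round $\tau$ has width at least $\gamma>R_n(\X)$. By (\ref{pigeon}), fewer than $n/3$ of the first $n$ rounds are such comparisons. Hence more than $2n/3-1\ge n/3$ of them are direct queries. By (\ref{pigeon}) and (\ref{phase2}), one of these has regret at most $2R_n(\Hg)$. \qed

\subsection{Proof of Lemma \ref{lem:gp}}\label{sec:gp}

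Fix $t$, and let $(e_s)$ be the standard basis of $\ell^2$. In the Hilbert space $\mathcal H_\kappa\oplus\ell^2$, put
\[
u_x=(\kappa(x,\cdot),0),\qquad v_s=u_{x_s}+(0,\eta e_s)\quad(s\in Q_t),\qquad
h=\Bigl(g,\ \eta^{-1}\sum_{s\in Q_t}\varepsilon_se_s\Bigr).
\]
The $v_s$ have Gram matrix $K_t+\eta^2\Id$. Also $\langle u_x,v_s\rangle=\kappa(x,x_s)$, $\langle h,v_s\rangle=y_s$ and $\langle h,u_x\rangle=g(x)$. For $j\le t$, let $P_j$ be the orthogonal projection onto the span of $\{v_s:s\in Q_j\}$. The coefficient vector of $P_ju_x$ is $(K_j+\eta^2\Id)^{-1}k_j(x)$, so
\begin{equation}\label{proj}
\mu_j(x)=\langle h,P_ju_x\rangle,\qquad\sigma_j(x)=\|u_x-P_ju_x\| .
\end{equation}
Gram--Schmidt turns the $v_s$ into the orthogonal vectors $\tilde v_s=v_s-P_{s-1}v_s=(u_{x_s}-P_{s-1}u_{x_s})+(0,\eta e_s)$. The last two summands are orthogonal, so (\ref{proj}) gives
\[
\rho_s^2:=\|\tilde v_s\|^2=\sigma_{s-1}^2(x_s)+\eta^2,\qquad
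\langle h,\tilde v_s\rangle=\varepsilon_s-m_s,\quad\text{where } m_s=\mu_{s-1}(x_s)-g(x_s).
\]

\textbf{Part (a).} The Gram determinant equals $\prod_s\rho_s^2$, so
\begin{equation}\label{chain}
2I_t=\sum_{s\in Q_t}\log(\rho_s^2/\eta^2)\ge\sum_{s\in Q_t}(1-\eta^2/\rho_s^2)\ge\sum_{s\in Q_t}\frac{\sigma^2_{s-1}(x_s)}{\eta^2+\kappa_0}.
\end{equation}

\textbf{Part (b).} Define
\[
M_t=\prod_{s\in Q_t}\frac{\eta}{\rho_s}\exp\Bigl(\frac{\varepsilon_s^2}{2\eta^2}-\frac{(\varepsilon_s-m_s)^2}{2\rho_s^2}\Bigr).
\]
By Pythagoras' theorem and the equality in (\ref{chain}),
\[
\|h-P_th\|^2=\|g\|_\kappa^2+\sum_{s\in Q_t}\Bigl(\frac{\varepsilon_s^2}{\eta^2}-\frac{(\varepsilon_s-m_s)^2}{\rho_s^2}\Bigr)\le B^2+2I_t+2\log M_t .
\]
The $s$th factor of $M_t$ is the ratio of the $\mathcal N(m_s,\rho_s^2)$ density to the $\mathcal N(0,\eta^2)$ density at $\varepsilon_s$. The former is the average of the $\mathcal N(Z,\eta^2)$ densities over $Z\sim\mathcal N(m_s,\sigma^2_{s-1}(x_s))$. The factor therefore equals
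\[\E_Z\exp\bigl(Z\varepsilon_s/\eta^2-Z^2/(2\eta^2)\bigr).\]
The law of $Z$ is fixed before $\varepsilon_s$ is drawn, so this has conditional mean at most $1$ by (\ref{subg}). Rounds of the other type leave $M_t$ unchanged. Thus $(M_t)$ is a nonnegative supermartingale with $M_0=1$, and Ville's inequality gives $\Pr[\sup_tM_t\ge2/\delta]\le\delta/2$. To finish, (\ref{proj}) and Cauchy--Schwarz give
\[
|g(x)-\mu_t(x)|=|\langle h-P_th,\,u_x-P_tu_x\rangle|\le\|h-P_th\|\,\sigma_t(x).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For every $A$ and $n$,
\[b_n(A)\le(2+\sqrt2/B)\Bigl(B+\sqrt{\Phi_n(A)+\log(1/\delta)}\Bigr).\]
So Theorem~\ref{thm:explicit}(a) gives $S(\Lambda)\le S_1$. For $S_2$ it suffices to bound $S(\Lambda)$ by a constant times $R_n(\Hg)$, where $n=\nlo$.

Under (i), $R_n(\X)\to0$. Hence Theorem~\ref{thm:explicit}(b) applies to all large $\Lambda$, and this case is complete.

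Under (ii) we use the following lemma, proved in Section~\ref{sec:compare}.

\begin{lemma}\label{lem:compare}
Under (ii), there is $J\ge1$, depending only on $\gamma,B,d,r,\kappa$, such that $\Phi_n(\X)\le J\,\Phi_n(\Hg)$ for all $n$.
\end{lemma}

It follows that $R_n(\X)\le JR_n(\Hg)$. Let $\Lambda\ge3\lambda_l$. If $R_n(\X)<\gamma$, then Theorem~\ref{thm:explicit}(b) applies. Otherwise $R_n(\Hg)\ge\gamma/J$, and $|f|\le B\sqrt{\kappa_0}$ gives $S(\Lambda)\le2B\sqrt{\kappa_0}\le(2BJ\sqrt{\kappa_0}/\gamma)R_n(\Hg)$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}\label{sec:compare}

Let $z$ be a maximizer of $f_r$.

\textbf{Stationary kernels.} Write $\kappa(x,x')=k(x-x')$, so that $|f_r(x)-f_r(z)|^2\le2B^2(k(0)-k(x-z))$. By continuity, choose $\theta\in(0,1]$ such that the right side is at most $16\gamma^2$ whenever $\|x-z\|\le\theta r\sqrt d$. By convexity, $\Hg$ then contains $z+\theta(\X-z)$.

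By John's theorem, applied in the affine hull of $\X$, the set $\X$ contains an ellipsoid $E$ and lies in a translate of $dE$. The usual volume bound covers $dE$ by at most $J=(1+2d/\theta)^d$ translates of $\theta E$. So at most $J$ translates of $\Hg$ cover $\X$.

Split any $n$ points of $\X$ into groups according to these translates. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). The information gain of the $n$ points is therefore at most the sum of the gains of the groups. By stationarity, each of these is at most $\Phi_n(\Hg)$.

\textbf{The linear kernel.} If $\Hg=\X$, take $J=1$. Otherwise $f_r\ge0$ forces $4\gamma<f_r(z)\le B\sqrt{\kappa(z,z)}$. Hence $\kappa(z,z)\ge\theta\kappa_0$, where $\theta=16\gamma^2/(B^2\kappa_0)\le1$. A kernel matrix of $n$ points has at most $d$ nonzero eigenvalues, each at most $n\kappa_0$. Repeating the point $z$ and using concavity of the logarithm, we get
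\[
\Phi_n(\Hg)\ge\tfrac12\log(1+\theta n\kappa_0/\eta^2)\ge\tfrac\theta2\log(1+n\kappa_0/\eta^2)\ge\tfrac\theta d\,\Phi_n(\X).
\]
So $J=\max\{1,dB^2\kappa_0/(16\gamma^2)\}$ works in both cases. \qed

\end{document}
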